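# A Short Proof of Corrected Convergence Rates for ECL-ISVR With End-of-Round Dual Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Niwa et al. (2021) for Edge-Consensus Learning with Implicit Stochastic Variance Reduction (ECL-ISVR) is re-examined. It cannot be proved at full strength, because all three of its bounds are false as printed, already for scalar quadratic costs. We give counterexamples and a short proof of a corrected theorem. The correction covers both variants of the algorithm on any connected graph, with smooth costs and bounded gradient variance, provided that the dual variables are updated at the ends of rounds. Messages may travel asynchronously if they are buffered until then. The strongly convex, general convex, and non-convex rates have the announced dependence on the number of rounds, up to a logarithm in the first case. However, they concern the degree-weighted cost, are averaged over rounds, and involve a graph-dependent factor and corrected initial errors.

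## 1. Introduction

In decentralized learning, nodes with different data take several gradient steps between communications, and their models drift apart. SCAFFOLD (Karimireddy et al., 2020) counters this drift with control variates. ECL-ISVR (Niwa et al., 2021) uses the dual variables of the Primal-Dual Method of Multipliers (PDMM) or of ADMM. Theorem 1 of Niwa et al., called the *original theorem* below, asserts SCAFFOLD-like rates for it.

Takezawa et al. (2022, App. C) observed that the original proof relies on unjustified approximations. Their own rates concern a generalized method without local steps, and they note that these do not establish rates for ECL. Zhang et al. (2021) analyzed a server-client PDMM whose messages use the average inner iterate, leaving the last-iterate rule open. Ren et al. (2025) analyzed an ADMM whose penalty is frozen during the local steps. Alghunaim (2023) treated all three cost classes for Local Exact-Diffusion, with better graph dependence than ours. We know of no earlier valid proof of such rates for ECL-ISVR itself.

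Another line of work views distributed algorithms as feedback systems. Van Scoy & Lessard (2022) separated optimization from consensus using transfer functions. Nedić et al. (2017) used small-gain arguments in exponentially weighted norms, and Hatanaka et al. (2016) handled delays through passivity. We borrow these ideas, along with the perturbed-iterate method of Mania et al. (2017).

In this paper, we show that the original theorem is false (Secs. 3 and 6), so our results necessarily fall short of it. We then write ECL-ISVR with end-of-round dual updates as stochastic gradient descent (SGD) plus the output of a stable linear filter (Sec. 4). Two lemmas and one descent inequality give corrected rates for both variants and all three cost classes (Sec. 5). The proof tracks no control variates and imports no optimization lemma.

## 2. Preliminary steps

### 2.1. Network settings and symbols

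The graph is undirected and connected, with $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal E_i$, degree $E_i$, and cost $f_i:\mathbb R^m\to\mathbb R$. Put
$$E=\sum_iE_i,\quad \pi_i=\frac{E_i}{E},\quad N_{\rm eff}=\frac1{\sum_i\pi_i^2},\quad f=\frac1N\sum_if_i,\quad F=\sum_i\pi_if_i.$$
On a regular graph, $F=f$ and $N_{\rm eff}=N$.

For a stack $u=(u_i)$, let $\bar u=\sum_i\pi_iu_i$ and $u_\perp=u-\bar u$, where a vector is identified with its constant stack. Stacks carry the $\pi$-weighted inner product, so
$$\|u\|^2=\sum_i\pi_i|u_i|^2=|\bar u|^2+\|u_\perp\|^2.$$
We write $\nabla\mathbf f(u)=(\nabla f_i(u_i))_i$.

The operator $(Mu)_i=E_i^{-1}\sum_{j\in\mathcal E_i}u_j$ is self-adjoint. Its eigenvalues lie in $[-1,1]$, and its $1$-eigenspace consists of the constant stacks. Define
$$\delta=1-\max\{|\lambda|:\lambda\in\operatorname{spec}M,\ \lambda\ne\pm1\},\qquad\Gamma=\delta^{-3/2},$$
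with $\max\emptyset=0$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.2. Definitions

(D1) **$\beta$-smooth**: each $\nabla f_i$ is $\beta$-Lipschitz, with $\beta>0$.

(D2) **$\alpha$-convex**: each $f_i-\frac\alpha2|\cdot|^2$ is convex, with $0\le\alpha\le\beta$, and $F$ has a minimizer $w^*$.

(D3) **$\sigma^2$-bounded variance**: at each step, conditionally on the past, the gradient errors $g_i(w_i)-\nabla f_i(w_i)$ are independent across nodes, have mean zero, and have second moment at most $\sigma^2$.

## 3. Primal-dual formalism

### 3.1. Update rules of ECL-ISVR

A round has $K\ge2$ inner steps with step-size $\mu$. In Alg. 2 of Niwa et al., substitute $s_{ij}=\mathbf A_{i|j}^{\rm T}z_{i|j}$, and put
$$p=1-1/K,\qquad\gamma=\mu(K-1),\qquad a_i=E_i^{-1}\textstyle\sum_{j\in\mathcal E_i}s_{ij}.$$
The inner step and the exchange become
$$w_i\leftarrow pw_i+\tfrac1K\big(a_i-\gamma g_i(w_i)\big),\tag{1}$$
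$$s_{ij}\leftarrow(1-\theta)s_{ij}+\theta(2w_j-s_{ji}),\tag{2}$$
where $\theta=1$ for PDMM-ISVR and $\theta=\frac12$ for ADMM-ISVR. Initially $s=0$ and all models equal a given $w^0$. Each edge exchanges once per round.

Rounds are numbered from $0$, and $w^{r,k}$ is the model stack after $k$ steps of round $r$. Write $w^r=w^{r,0}$, so that $w^{r+1}=w^{r,K}$. We consider two schedules.

(S1) **Direct** ($d=1$): all edges exchange simultaneously after step $K$. This is Alg. 2 with a particular timing.

(S2) **Buffered** ($d=2$): the message formed at the end of a round is delivered at any time in the next round and applied when that round ends. This modifies Alg. 2. The delivery times may differ arbitrarily between edges, directions, and rounds.

In both cases,
$$s^{r+1}_{ij}=(1-\theta)s^r_{ij}+\theta y_{ji}^{r+1-d},\qquad y^r_{ji}=2w_j^{r+1}-s^r_{ji}\ \ (r\ge0),\qquad y^{-1}=0.\tag{3}$$

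### 3.2. Problems with the original theorem

Let $w^\dagger$ minimize $f$. The theorem printed in the main text of Niwa et al. measures the output by
$$\Omega_{cv}=\tfrac1N\textstyle\sum_i\mathbb E[f_i(w_i)-f_i(w^\dagger)],\qquad\Omega_{nc}=\tfrac1N\sum_i\mathbb E|\nabla f_i(w_i)|^2.$$
Its initial errors are $Q_0=f(w^0)-f(w^\dagger)$ and
$$D_0^2=\tfrac1N\textstyle\sum_i\big(|f_i(w^0)-f_i(w^\dagger)|^2+|\nabla f_i(w^\dagger)-\mathbb Ec_i|^2\big),$$
where $c_i=g_i(w^0)/K$ is the initial control variate. For minimum degree at least $2$ and a suitable $\mu<1/(24\beta K)$, it claims the following after $R$ rounds.

| Case | Claimed bound |
|---|---|
| Strongly convex, $R\ge27\beta/(2\alpha)$ | $\Omega_{cv}\lesssim\alpha D_0^2e^{-\alpha R/(27\beta K)}+\sigma^2/(\alpha RK)$ |
| General convex | $\Omega_{cv}\lesssim\sigma D_0/\sqrt{RKN}+\beta D_0^2/R$ |
| Non-convex | $\Omega_{nc}\lesssim\sigma\sqrt{Q_0/(RKN)}+\beta Q_0/R$ |

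**Proposition 1.** *For both variants, each of the following occurs with strongly convex quadratic costs and $\sigma=0$.*

*(P1) Initial error: all three bounds are zero, while $\Omega_{cv},\Omega_{nc}>0$ after every round and for every admissible $\mu$. This happens under (S1) and under independent uniformly random exchange times.*

*(P2) Target: under (S1), $\Omega_{nc}$ stays above a positive constant independent of $R$ and of the admissible $\mu$. Such costs exist on every graph. On every irregular graph, the same is true of $\Omega_{cv}$.*

*(P3) Timing: on some cycle with $K=3$, an unbuffered once-per-round schedule makes the models unbounded for every admissible $\mu>0$.*

The proof is in Sec. 6. By (P2), no change to $D_0$, $Q_0$, or the hidden constants can rescue any of the three claims.

## 4. The correspondence between ECL-ISVR and SGD

Under (S1) or (S2), $a$ is constant within a round, so (1) gives
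$$w^{r,k}=p^kw^r+(1-p^k)a^r-\frac\gamma K\sum_{l<k}p^{k-1-l}g^{r,l}.\tag{4}$$
Let $q=p^K\in[\frac14,\frac1e]$ and $\tau=q/(1-q)\in[\frac13,1]$. The weights $\omega_k=p^{K-1-k}/(K(1-q))$, $0\le k<K$, sum to one and are at most $2/K$. With $G^r=\sum_k\omega_kg^{r,k}$, the case $k=K$ of (4) reads
$$\tau(w^{r+1}-w^r)+w^{r+1}-a^r=-\gamma G^r.\tag{5}$$
We compare the models with the virtual SGD sequence
$$x^{r+1}=x^r-h\bar G^r,\qquad x^0=\nu\tau w^0,\qquad h=\nu\gamma,\qquad\nu=\frac2{2\tau+d-1+1/\theta}.\tag{6}$$
Here $0<\nu\tau<1$ and $\frac25\le\nu\le\frac65$, so $\mu K/5\le h\le6\mu K/5$.

To eliminate the dual variables, use the formal power series $\hat w=\sum_{r\ge0}w^{r+1}\zeta^r$ and $\hat x=\sum_{r\ge0}x^{r+1}\zeta^r$. Define $\hat s,\hat a,\hat G$ likewise, but without the index shift. Equation (3) says
$$\hat s_{ij}=\Theta\,(2\hat w_j-\hat s_{ji}),\qquad\Theta(\zeta)=\frac{\theta\zeta^d}{1-(1-\theta)\zeta}.$$
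Substituting this relation into itself and averaging over $j$ gives $(1-\Theta^2)\hat a=2\Theta(M-\Theta)\hat w$. On the $\lambda$-eigenspace of $M$, (5) therefore becomes $Z_\lambda\hat w_\lambda=(\tau w^0-\gamma\hat G)_\lambda$, where
$$Z_\lambda=\tau(1-\zeta)+\frac{1-2\lambda\Theta+\Theta^2}{1-\Theta^2}
=\tau(1-\zeta)+\frac{1+\lambda}2\,\frac{1-\Theta}{1+\Theta}+\frac{1-\lambda}2\,\frac{1+\Theta}{1-\Theta}.\tag{7}$$
The component with $\lambda=1$ is the $\pi$-mean. Subtracting (6) yields
$$\hat w_1-\hat x=H_1\,(\tau w^0-\gamma\hat G_1),\qquad\hat w_\lambda=-\gamma H_\lambda\,(1-\zeta)\hat G_\lambda\quad(\lambda<1),\tag{8}$$
with
$$H_1=\frac1{Z_1}-\frac\nu{1-\zeta},\qquad H_\lambda=\frac1{(1-\zeta)Z_\lambda}\quad(\lambda<1).$$
We will show that these filters are bounded. The factor $1-\zeta$ in (8) then means that disagreement is driven only by changes in the gradients. For this reason, no uniform bound on heterogeneity is needed.

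## 5. Convergence analysis of ECL-ISVR

In the convex cases, let $\operatorname{err}(w)=F(w)-F(w^*)$, and take $D>0$ with
$$D^2\ge|w^0|^2+|w^0-w^*|^2+\|\nabla\mathbf f(w^*)\|^2/\beta^2.$$
In the non-convex case, let $\operatorname{err}(w)=|\nabla F(w)|^2/(2\beta)$, $\alpha=0$, and $D^2=Q/\beta$, where $Q>0$ and
$$Q\ge F(w^0)-\inf F+\beta|w^0|^2+\|\nabla\mathbf f(w^0)_\perp\|^2/\beta.$$
We bound the global error of the local models, averaged over rounds:
$$\Omega=\frac1W\sum_{r<R}\rho^r\sum_i\pi_i\,\mathbb E\operatorname{err}(w_i^r),\qquad\rho=\frac1{1-\alpha h/2},\qquad W=\sum_{r<R}\rho^r.$$

**Proof sketch**: Each of the three terms on the right of (7) has nonnegative real part in the unit disc, which leads to bounds on the filters. Parseval's identity then keeps the models close to $x^r$, and an SGD descent inequality finishes the argument. Complete proofs are in the supplementary material below.

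**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Assume (D1), (D3), and either (D2) or, in the non-convex case, $\inf F>-\infty$. Run either variant under (S1) or (S2). For $R\ge1$ and $0<\mu\le c/(\Gamma\beta K)$,*
$$\Omega\lesssim\frac{D^2}{\mu KW}+\frac{\mu\sigma^2}{N_{\rm eff}}+\Gamma^2\beta K\mu^2\sigma^2.\tag{9}$$
*In particular, with $L=\beta N_{\rm eff}\Gamma^2/c$, a suitable constant step-size gives the following rates.*

***Strongly convex**: if $\alpha>0$ and $R\ge L/\alpha$, then*
$$\Omega\lesssim\alpha D^2\exp\Big(-\frac{\alpha R}{10L}\Big)+\frac{\Lambda\sigma^2}{\alpha RKN_{\rm eff}},$$
*where $\Lambda=1+\log(1+\alpha^2D^2RKN_{\rm eff}/\sigma^2)$. The last term is absent if $\sigma=0$.*

***General convex**:*
$$\Omega\lesssim\frac{\sigma D}{\sqrt{RKN_{\rm eff}}}+\frac{LD^2}R.$$

***Non-convex**:*
$$\frac1R\sum_{r<R}\sum_i\pi_i\,\mathbb E|\nabla F(w_i^r)|^2\lesssim\frac{\sigma\sqrt{\beta Q}}{\sqrt{RKN_{\rm eff}}}+\frac{LQ}R.$$

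To optimize $f$ on an irregular graph, node $i$ can multiply its gradient by $1/(N\pi_i)$. The theorem then applies with $F=f$, and $\alpha,\beta,\sigma$ change by at most the ratio of the largest to the smallest degree.

Proposition 1 shows that the initial error, target, and timing of the original theorem all need correction. We do not claim that the graph factor, the logarithm, or the averaging is optimal. For convex costs, the original step-size range and local error measure also admit a bound without a spectral gap.

**Theorem 2.** *Assume (D1)–(D3), and run either variant under (S1) with $0<\mu\le1/(27\beta K)$. Then*
$$\frac1R\sum_{r=1}^R\sum_i\pi_i\,\mathbb E[f_i(w_i^r)-f_i(w^*)]\le\frac{|w^*|^2+|w^0-w^*|^2}{\mu KR}+7\mu\sigma^2.$$

On a regular graph, the left side is the round average of $\Omega_{cv}$. Tuning $\mu$ recovers the original general convex rate with a corrected initial error, but without the factor $1/\sqrt N$.

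## 6. Counterexamples

The settings (T1)–(T3) prove (P1)–(P3), respectively. All use $f_i(w)=\frac12(w-b_i)^2$ and $\sigma=0$, so (D1) and (D2) hold with $\alpha=1$ and any $\beta>1$. To make $\beta$ the exact smoothness constant, one may append a coordinate $t$ with cost $\beta t^2/2$. It starts and stays at zero.

**(T1) Starting at the optimum.** Take $b_i=w^0=1$ and $\beta=2$, so $D_0=Q_0=0$. Under (S1), all nodes agree. One round maps $u=1-w_i$ and $v=1-s_{ij}$ to
$$u^+=Au+Bv,\qquad v^+=2\theta Au+(1-2\theta+2\theta B)v,$$
where
$$A=(p(1-\mu))^K>0,\qquad B=\tfrac1K\textstyle\sum_{k<K}(p(1-\mu))^k\ge(1-\mu K)(1-q)>\tfrac12.$$
All four coefficients are positive, and initially $(u,v)=(0,1)$. Hence $u>0$ after every round, and both errors are positive. With independent uniform exchange times, the first $R$ rounds follow (S1) with positive probability. Both errors are nonnegative on every other outcome, so their expectations are positive too.

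**(T2) Heterogeneous data.** Take $w^0=0$ and $b\ne0$ with $\bar b=0$. Under (S1), the means $\bar w,\bar a$ obey a homogeneous linear recursion starting from zero. Thus $\bar G^r=x^r=\nabla F(x^r)=0$ for all $r$.

For large $\beta$, every admissible step-size is small enough to apply Lemma 2 below with smoothness constant $1$ and $\rho=1$. It gives $\sup_{r,k}\|w^{r,k}\|\lesssim\Gamma\|b\|/\beta$. Therefore, as $\beta\to\infty$,
$$\Omega_{nc}\to\frac1N\sum_ib_i^2>0,\qquad\Omega_{cv}\to\frac12\Big(\frac1N\sum_ib_i\Big)^2,$$
uniformly in the round and in $\mu$.

On an irregular graph, choose $b_i=1/(N\pi_i)-1$. Then $\bar b=0$, while $\sum_ib_i>0$ by the strict arithmetic-harmonic mean inequality. Fixing a large $\beta$ proves (P2). Averaging the iterates does not help, since they all stay near zero.

**(T3) Uneven timing.** Take $K=3$, $w^0=0$, and $b\ne0$ with $Mb=(1-2\ell)b$. Let all edges exchange simultaneously. The state keeps the form
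$$w_i=ub_i,\qquad s_{ij}=\tfrac12v_+(b_i+b_j)+\tfrac12v_-(b_i-b_j).$$
With $v=\ell v_-+\gamma$, an inner step is
$$u\leftarrow p(1-\mu)u+\tfrac13\big((1-\ell)v_++v\big).$$
An exchange sets $v_+\leftarrow(1-2\theta)v_++2\theta u$ and $v\leftarrow v-2\theta\ell u$. Initially $v_+=0$ and $(u,v)=\gamma(0,1)$.

If $\ell=1$, then $v_+$ has no effect. If $\theta=\frac12$, then $v_+=u$ after each exchange. In either case, $n$ steps followed by an exchange act linearly on $(u,v)$. At $\mu=0$, this map $T_n$ is
$$u^+=(1-\ell B_n)u+B_nv,\qquad v^+=v-2\theta\ell u^+,\qquad B_n=1-(2/3)^n.$$
Two consecutive rounds may have exchange gaps $(3,3)$ or $(1,5)$.

*PDMM-ISVR.* On the 4-cycle, take $b_i=(-1)^i$, so $\ell=1$. Repeat the gaps $(1,5)$. The period map is
$$T_5T_1=\frac1{243}\begin{pmatrix}-260&81\\196&-81\end{pmatrix}.$$
Its characteristic polynomial is negative at $-1$, so it has a simple eigenvalue below $-1$. Since $(0,1)$ is not an eigenvector, it has a nonzero component in that eigendirection.

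*ADMM-ISVR.* On the $N$-cycle, take $b_i=\cos(2\pi i/N)$, so $\ell=\epsilon^2$ with $\epsilon=\sin(\pi/N)$. In the coordinates $(u,v/\epsilon)$, the two gap patterns act as
$$I+\epsilon\begin{pmatrix}0&\kappa\\-2&0\end{pmatrix}+O(\epsilon^2),$$
with $\kappa_1=2B_3=\frac{342}{243}$ and $\kappa_2=B_1+B_5=\frac{292}{243}$, respectively. Repeat a pattern $\lfloor\pi/(2\epsilon\sqrt{2\kappa})\rfloor$ times. As $N\to\infty$, this block tends to
$$\begin{pmatrix}0&\sqrt{\kappa/2}\\-\sqrt{2/\kappa}&0\end{pmatrix}.$$
A period consisting of the first block followed by the second therefore tends to $\operatorname{diag}(-\sqrt{\kappa_2/\kappa_1},-\sqrt{\kappa_1/\kappa_2})$. For a fixed large $N$, the vector $(0,1)$ again has a component along a simple eigenvalue below $-1$.

In both cases, this property persists for small $\mu>0$ by continuity. It thus holds for all admissible $\mu>0$ once $\beta$ is large, and $(u,v)$ is unbounded. If $u$ were bounded, the inner step would force $v$ to be bounded. Hence the models are unbounded. ∎

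## 7. Conclusion

The original convergence theorem for ECL-ISVR is false in all three cases. With end-of-round dual updates, the algorithm is SGD on the degree-weighted cost plus a stable filter, and this gives a short proof of corrected rates. Arbitrary unbuffered timing can cause divergence. Whether the corrected rates hold for unbuffered, independent uniform exchange times is not settled here.

## References

Alghunaim, S. A. Local exact-diffusion for decentralized optimization and learning. arXiv:2302.00620, 2023.

Hatanaka, T., Chopra, N., Ishizaki, T., and Li, N. Passivity-based distributed optimization with communication delays using PI consensus algorithm. arXiv:1609.04666, 2016.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., and Jordan, M. I. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4), 2017.

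Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM J. Optim.*, 27(4), 2017.

Niwa, K., Zhang, G., Kleijn, W. B., Harada, N., Sawada, H., and Fujino, A. Asynchronous decentralized optimization with implicit stochastic variance reduction. *ICML*, 2021.

Ren, X., Bastianello, N., Johansson, K. H., and Parisini, T. Communication-efficient stochastic distributed learning. arXiv:2501.13516, 2025.

Sherson, T. W., Heusdens, R., and Kleijn, W. B. Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory. *IEEE Trans. Signal Inf. Process. Netw.*, 5(2), 2018.

Takezawa, Y., Niwa, K., and Yamada, M. Theoretical analysis of primal-dual algorithm for non-convex stochastic decentralized optimization. arXiv:2205.11979, 2022.

Van Scoy, B. and Lessard, L. A universal decomposition for distributed optimization algorithms. arXiv:2206.07096, 2022.

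Zhang, G., Niwa, K., and Kleijn, W. B. Revisiting the primal-dual method of multipliers for optimisation over centralised networks. arXiv:2107.08809, 2021.

## Supplementary material

Sums over $r$ run over $0\le r<R$. All second moments are finite, by (D1), (D3), and induction on the steps.

### A. Two lemmas

**Lemma 1 (filter bound).** *Under (S1) or (S2), there is an absolute $c_1\in(0,\frac12]$ such that, for $1\le\rho\le1+c_1/\Gamma$ and with $G^{-1}=0$,*
$$\sum_r\rho^r\|w^{r+1}-x^{r+1}\|^2\lesssim|w^0|^2+h^2\sum_r\rho^r\big(|\bar G^r|^2+\Gamma^2\|G_\perp^r-G_\perp^{r-1}\|^2\big).$$

*Proof.* The functions $\Theta$ and
$$\psi=\frac{1-\Theta}{1-\zeta}=\frac{1+(d-1)\theta\zeta}{1-(1-\theta)\zeta}$$
are analytic in $|\zeta|<2$. Clearing denominators gives the following expressions.

| Eigenvalue | Denominator $B_\lambda$ | Filter $H_\lambda$ |
|---|---|---|
| $\lambda=1$ | $\tau(1+\Theta)+\psi$ | $\big((1+\Theta)/B_1-\nu\big)/(1-\zeta)$ |
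| $\lambda=-1$ | $\tau(1-\zeta)(1-\Theta)+1+\Theta$ | $\psi/B_{-1}$ |
| $\lambda\ne\pm1$ | $\tau(1-\zeta)(1-\Theta^2)+1-2\lambda\Theta+\Theta^2$ | $\psi(1+\Theta)/B_\lambda$ |

First let $|\zeta|\le1$, and put $\varepsilon=|1-\zeta|$ and $\eta=|1-\Theta^2|$. We have $|\Theta|\le1$ and $|\psi|\le3$, so $\eta\le6\varepsilon$. When $\eta\ne0$, the last two terms of (7) have nonnegative real part. Hence
$$|Z_\lambda|\ge\tau\operatorname{Re}(1-\zeta)\ge\varepsilon^2/6.\tag{10}$$

By (10), $B_{\pm1}\ne0$ where $\Theta^2\ne1$. Direct substitution gives the same where $\Theta=\pm1$, using $\Theta(1)=1$ and $\psi(1)>0$. Compactness in $(\tau,\zeta)$, for the four choices of $(\theta,d)$, gives $|B_{\pm1}|\gtrsim1$.

For $|\lambda|\le1-\delta$, choose $\varsigma=\pm1$ with $|\Theta+\varsigma|\ge1$, so that $|\Theta-\varsigma|\le\eta$. The identity $1-2\lambda\Theta+\Theta^2=(\Theta-\varsigma)^2+2(\varsigma-\lambda)\Theta$ and (10) give
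$$|B_\lambda|\ge\max\big\{2\delta(1-\eta)-\eta^2-\varepsilon\eta,\ \ \eta\varepsilon^2/6\big\}.$$
If $\varepsilon\eta\le\delta/24$, then $\eta^2\le\delta/4$, and the first entry is at least $\delta/2$. Otherwise $\varepsilon\ge\sqrt\delta/12$, and the second is at least $\delta^{3/2}/1728$. Thus $|B_\lambda|\gtrsim1/\Gamma$.

All derivatives $B_\lambda'$ are bounded by an absolute constant on $|\zeta|\le\frac32$. For small $c_1$, the lower bounds therefore persist, up to a factor $2$, on $|\zeta|\le1+c_1/\Gamma$. Those for $B_{\pm1}$ persist on $|\zeta|\le1+c_1$. On these discs, $H_\lambda$ is analytic with $|H_\lambda|\lesssim\Gamma$ for $\lambda<1$. Since $\nu=2/B_1(1)$, the singularity of $H_1$ at $1$ is removable, and the maximum principle gives $|H_1|\lesssim1$.

Finally, truncate the inputs $\tau w^0-\gamma\hat G_1$ and $(1-\zeta)\hat G_\lambda$ in (8) after $R$ coefficients. This leaves the first $R$ output coefficients unchanged. Apply Parseval's identity on $|\zeta|=\sqrt\rho$, sum over the orthogonal eigenspaces, and use $\gamma\lesssim h$. ∎

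**Lemma 2 (drift bound).** *In the setting of Lemma 1, assume (D1) and (D3), and let $\Delta_r=\max_{0\le k\le K}\mathbb E\|w^{r,k}-x^r\|^2$. If $\Gamma\beta h$ is below a sufficiently small absolute constant, then*
$$\sum_r\rho^r\Delta_r\lesssim|w^0|^2+\Gamma^2h^2\|\nabla\mathbf f(x^0)_\perp\|^2+h^2\sum_r\rho^r\Big(\mathbb E|\nabla F(x^r)|^2+\frac{\Gamma^2\sigma^2}K\Big).$$

*Proof.* Put
$$n^{r,k}=\frac1K\sum_{l<k}p^{k-1-l}\big(g^{r,l}-\nabla\mathbf f(x^r)\big),\qquad T_r=\beta^2\Delta_r+\frac{\sigma^2}K.$$
Split each summand into a gradient difference and a noise term. Jensen's inequality and the orthogonality of noises at different steps give $\mathbb E\|n^{r,k}\|^2\le2T_r$. Eliminating $a^r$ between the cases $k$ and $K$ of (4) yields
$$w^{r,k}=(1-t_k)w^r+t_kw^{r+1}+\gamma(t_kn^{r,K}-n^{r,k}),\qquad t_k=\frac{1-p^k}{1-q}\in[0,1].\tag{11}$$
By (6) and (11),
$$\Delta_r\lesssim\mathbb E\|w^r-x^r\|^2+\mathbb E\|w^{r+1}-x^{r+1}\|^2+h^2\mathbb E|\bar G^r|^2+h^2T_r.\tag{12}$$
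Since $G^r=\nabla\mathbf f(x^r)+n^{r,K}/(1-q)$, we also have
$$\begin{aligned}
\mathbb E|\bar G^r|^2&\lesssim\mathbb E|\nabla F(x^r)|^2+T_r,\\
\mathbb E\|G_\perp^0\|^2&\lesssim\|\nabla\mathbf f(x^0)_\perp\|^2+T_0,\\
\mathbb E\|G_\perp^r-G_\perp^{r-1}\|^2&\lesssim\beta^2h^2\mathbb E|\bar G^{r-1}|^2+T_r+T_{r-1}\qquad(r\ge1).
\end{aligned}$$
Sum (12) with weights $\rho^r$, apply Lemma 1, and insert these three estimates. Use $|w^0-x^0|\le|w^0|$, $\rho\le2$, and $\Gamma\beta h\le1$. The result is the stated bound with the additional term $\Gamma^2\beta^2h^2\sum_r\rho^r\Delta_r$ on the right. For small $\Gamma\beta h$, this term is absorbed into the left side. ∎

### B. Proof of Theorem 1

The descent step and step-size choices follow the usual SGD pattern, as in Karimireddy et al. (2020). Take $c$ small enough that $\beta h\le\frac16$ and Lemma 2 applies. This is possible because $\rho\le1+\alpha h\le1+\beta h$. In all three cases, smoothness gives
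$$|\nabla F(x)|^2\le2\beta\operatorname{err}(x),\qquad\operatorname{err}(w)\le2\operatorname{err}(x)+\beta|w-x|^2.\tag{13}$$

**Descent.** Write $G^r=U^r+\xi^r$, where $U^r=\sum_k\omega_k\nabla\mathbf f(w^{r,k})$. Given the history before round $r$, the noise $\xi^r$ has mean zero. Moreover,
$$\mathbb E|\bar U^r-\nabla F(x^r)|^2\le\beta^2\Delta_r,\qquad\mathbb E\|\xi^r\|^2\le\frac{2\sigma^2}K,\qquad\mathbb E|\bar\xi^r|^2\le\frac{2\sigma^2}{KN_{\rm eff}}.\tag{14}$$
Let $e_r=\mathbb E\operatorname{err}(x^r)$. Set $\Phi_r=\mathbb E|x^r-w^*|^2$ in the convex cases and $\Phi_r=\mathbb E[F(x^r)-\inf F]/\beta$ otherwise. We claim that
$$\Phi_{r+1}\le\rho^{-1}\Phi_r-he_r+3h\beta\Delta_r+\frac{6h^2\sigma^2}{KN_{\rm eff}}.\tag{15}$$

In the convex cases, combining (D1) and (D2) at a point $w$ gives
$$\langle\nabla f_i(w),x-w^*\rangle\ge f_i(x)-f_i(w^*)+\tfrac\alpha2|w-w^*|^2-\tfrac\beta2|w-x|^2.\tag{16}$$
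The last two terms are together at least $\frac\alpha4|x-w^*|^2-\beta|w-x|^2$. Averaging with weights $\pi_i\omega_k$ gives
$$\mathbb E\langle\bar G^r,x^r-w^*\rangle\ge e_r+\tfrac\alpha4\Phi_r-\beta\Delta_r.$$
By (13) and (14), $\mathbb E|\bar G^r|^2\le6\beta e_r+3\beta^2\Delta_r+6\sigma^2/(KN_{\rm eff})$. Expanding $|x^r-h\bar G^r-w^*|^2$ proves (15).

In the non-convex case, smoothness gives
$$\mathbb EF(x^{r+1})\le\mathbb E\big[F(x^r)-h\langle\nabla F(x^r),\bar U^r\rangle+\beta h^2(|\bar U^r|^2+|\bar\xi^r|^2)\big].$$
Use $2\langle u,v\rangle=|u|^2+|v|^2-|u-v|^2$, discard the nonpositive multiple of $|\bar U^r|^2$, and apply (14). Division by $\beta$ proves (15).

**Summation.** We have $|x^0-w^0|\le|w^0|$ and
$$F(x^0)-\inf F\le2\big(F(w^0)-\inf F\big)+\beta|w^0|^2.$$
Together with (D1), these give $\Phi_0\lesssim D^2$ and $\|\nabla\mathbf f(x^0)_\perp\|\lesssim\beta D$ in every case.

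Put $X=\sum_r\rho^re_r$ and $Y=\beta\sum_r\rho^r\Delta_r$. Telescoping (15) with weights $\rho^r$ gives the first inequality below. Lemma 2 and (13) give the second:
$$X\lesssim\frac{D^2}h+Y+\frac{hW\sigma^2}{KN_{\rm eff}},\qquad Y\lesssim\beta D^2+\beta^2h^2X+\frac{\Gamma^2\beta h^2W\sigma^2}K.$$
For small $c$, the term $\beta^2h^2X$ is absorbed. By (13), $W\Omega\le2X+Y$. Since $h$ is comparable to $\mu K$, this proves (9).

**Step-sizes.** If $\mu K\le1/L$, the third term of (9) is at most the second. When $\sigma=0$, take $\mu K=1/L$ in what follows.

For $\alpha=0$, we have $W=R$. The choice
$$\mu K=\min\Big\{\frac1L,\ \frac D\sigma\sqrt{\frac{KN_{\rm eff}}R}\Big\}$$
gives the general convex and non-convex rates.

For $\alpha>0$, take $\mu K=\min\{1/L,\,10\Lambda/(\alpha R)\}$. Then $\alpha\mu KR\ge1$, so
$$W\ge\frac{e^{\alpha hR/2}-1}{\alpha h}\gtrsim\frac{e^{\alpha\mu KR/10}}{\alpha\mu K}.$$
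The first term of (9) is therefore $\lesssim\alpha D^2(e^{-\alpha R/(10L)}+e^{-\Lambda})$. Both $\alpha D^2e^{-\Lambda}$ and $\mu\sigma^2/N_{\rm eff}$ are $\lesssim\Lambda\sigma^2/(\alpha RKN_{\rm eff})$. ∎

### C. Proof of Theorem 2

We adapt the standard nonexpansiveness argument for operator splitting (see Sherson et al., 2018). Define
$$V_r=\frac1{4\theta E}\sum_i\sum_{j\in\mathcal E_i}|s_{ij}^r-w^*|^2+\frac\tau2\|w^r-w^*\|^2,\qquad A_r=\mathbb E\|w^{r+1}-w^r\|^2.$$
By (3) with $d=1$, convexity of the square, and the identity $|2u-v|^2=|v|^2+4\langle u,u-v\rangle$, the first term of $V_r$ increases in one round by at most $\langle w^{r+1}-w^*,w^{r+1}-a^r\rangle$. Substituting (5) gives
$$\mathbb EV_{r+1}\le\mathbb EV_r-\tfrac\tau2A_r-\gamma\,\mathbb E\langle G^r,w^{r+1}-w^*\rangle.\tag{17}$$

The derivation of (11) also holds with $w^r$ in place of $x^r$ in the definition of $n^{r,k}$. Let $J_r$ be the largest of $\mathbb E\|w^{r,k}-w^r\|^2$ and $\mathbb E\|w^{r,k}-w^{r+1}\|^2$ over $0\le k\le K$. Then (11) gives
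$$J_r\le2A_r+16\gamma^2(\beta^2J_r+\sigma^2/K).$$
Since $\gamma\beta\le\frac1{27}$, it follows that $J_r\le3A_r+17\gamma^2\sigma^2/K$.

Let $P_{r+1}=\sum_i\pi_i\mathbb E[f_i(w_i^{r+1})-f_i(w^*)]$. Applying (16) with $x=w_i^{r+1}$ and $w=w_i^{r,k}$ yields
$$-\gamma\,\mathbb E\langle U^r,w^{r+1}-w^*\rangle\le-\gamma P_{r+1}+\tfrac{\gamma\beta}2J_r\le-\gamma P_{r+1}+\tfrac1{18}A_r+\gamma^2\sigma^2/K.$$
By (14) and Young's inequality,
$$-\gamma\,\mathbb E\langle\xi^r,w^{r+1}-w^*\rangle=-\gamma\,\mathbb E\langle\xi^r,w^{r+1}-w^r\rangle\le\tfrac1{12}A_r+6\gamma^2\sigma^2/K.$$
Because $\frac1{18}+\frac1{12}\le\frac16\le\frac\tau2$, (17) becomes
$$\gamma P_{r+1}\le\mathbb EV_r-\mathbb EV_{r+1}+7\gamma^2\sigma^2/K.$$
Sum over $r$, and use $V_0\le\frac12(|w^*|^2+|w^0-w^*|^2)$ and $\mu K/2\le\gamma\le\mu K$. ∎
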